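# A Short Proof of the Limits of Piecemeal Causal Inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When no study can measure more than a fixed number of variables, pooling studies may leave open causal questions that one comprehensive study would settle. Mayo-Wilson ([2014]) showed that this happens for almost all large causal graphs, and that the average number of unresolved alternatives tends to infinity. His argument depends on a lemma about random acyclic graphs whose proof draws on asymptotic enumeration and is omitted from his article. This article gives a complete proof of both claims in about a page, using only the definition of *d*-separation and a union bound. The proof also supplies an exponential rate of convergence. I add a short proof of his companion theorem that sparse graphs suffer no such loss.

## 1 Introduction

Suppose one research group records air quality and asthma, a second records asthma and housing conditions, and a third records housing conditions and income. Nobody holds a data set containing all four quantities, yet a public health agency wants one causal account of them. Mayo-Wilson ([2011]) showed that such a division of labour can destroy information, however large the samples are. He called this the problem of piecemeal induction.

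Is the problem exceptional or typical? The main theorem of Mayo-Wilson ([2014]), stated there in two parts as Theorems 9 and 10, says that it is typical.[1] If studies have bounded size, then the proportion of causal graphs affected tends to one, and the average loss grows without bound.

The published argument has two steps. The first shows that a certain configuration of edges conceals a direct causal link from small studies. The second asserts that almost every directed acyclic graph contains any prescribed acyclic configuration. That assertion, his Lemma 9, is not proved in the article. Mayo-Wilson credits a sketch to Brendan McKay and explains that the proof uses technical results of Bender *et al.* ([1986]) and McKay ([1989]).

I show that the second step can be avoided. One need not search the graph for a configuration, because one can look at the two ends of its causal order. The edges there may be chosen freely without creating a cycle, so counting them amounts to tossing coins. The same choice of location removes the delicate case from the first step.

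Section 2 states the theorem. Section 3 explains the proof and its debts to earlier work. Section 4 gives the quantitative result that the proof delivers, together with the companion theorem for sparse graphs. Definitions are collected in Appendix A, and complete proofs in Appendix B.

[1] I use the theorem numbers from the body of his article. In his Appendix B, Theorems 8, 9, and 10 are numbered 7, 8, and 9.

## 2 Causal Inference from Small Studies

Represent a causal theory by a directed acyclic graph (DAG) whose vertices are variables and whose arrows indicate direct causation. Like Mayo-Wilson, I assume the Causal Markov and Faithfulness conditions. Together they say that the conditional independencies among the variables are exactly those that the true graph entails.

Two graphs are *Markov equivalent* if they entail the same conditional independencies. Independence facts cannot separate such graphs even when everything is measured at once. A study of $k$ variables reveals less: it can test two variables for independence conditional on at most $k-2$ others. Two graphs are *$k$-equivalent* if they agree on every test of that kind.

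Each $k$-equivalence class is therefore a union of Markov equivalence classes. The *extent of $k$-underdetermination* of a graph is the number of Markov classes, other than its own, within its $k$-equivalence class. It counts the rivals that survive all the small studies but would be eliminated by a comprehensive one. The graph is *$k$-underdetermined* if this number is positive.

Give equal weight to all DAGs on $n$ labelled variables. Write $p_k(n)$ for the proportion that are $k$-underdetermined, and $E_k(n)$ for the average extent.[2]

**Theorem 1 (Mayo-Wilson [2014], Theorems 9 and 10):**
For every fixed natural number $k$, $p_k(n)\to 1$ and $E_k(n)\to\infty$ as $n\to\infty$.

[2] This is the definition of extent in the body of his article. His appendix counts rival graphs rather than rival Markov classes. That count is at least as large, so the lower bounds below hold for it too.

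## 3 Hidden Edges and Where to Find Them

Imagine that exercise influences the risk of stroke through both blood pressure and weight. Does it also act directly? A three-variable study that includes exercise and stroke can control for only one of the two intermediate variables. The other route stays open, and it mimics a direct link.

In general, call $w$ a *mediator* from $u$ to $v$ if $u\to w\to v$. If there are $k-1$ mediators, then every conditioning set available to a study of size $k$ misses one of them. Any dependence carried by an arrow from $u$ to $v$ can then be carried by that mediator instead. This idea is Mayo-Wilson's, and my Lemma 1 is a special case of his rerouting argument.[3] I need only the case in which $v$ has no effects, which takes a few lines to prove. More general accounts of what small conditioning sets reveal are due to Wienöbst and Liśkiewicz ([2020]) and Kocaoglu ([2023]).

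Why should a typical graph have pairs with many mediators? If a causal order is fixed in advance and each forward arrow is included by a coin toss, the number of mediators between two variables is binomial. Feigenbaum *et al.* ([2023]) use such counts of two-edge paths to show that small separating sets are rare in that model. But Theorem 1 concerns a different distribution. Even after the variables are randomly relabelled, the fixed-order model weights each graph by its number of compatible orders, which ranges from 1 to $n!$. When all DAGs have equal weight, acyclicity makes the arrows dependent.

The usual remedy is to split the graph into layers and show that the layers are typically small (McKay [1989]; Schmid and Sly [2022]). Jahn, Eberhardt, and Schulman ([2025]) proceed in this way to find many undetectable edges in graphs with latent confounders, and the same tools could supply Mayo-Wilson's omitted lemma.

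Here no layers are needed. Specify only the first variable, $u$, and the last variable, $v$, of a causal order. Whatever the graph on the other variables, no choice of arrows out of $u$ and into $v$ can create a cycle.[4] Among the graphs that fit the specification, each other variable is therefore a mediator with probability $1/4$, independently of the rest. The chance of having fewer than $k-1$ mediators is exponentially small. Every graph fits some specification, and there are fewer than $n^2$ specifications, so the exceptions remain exponentially rare when added together.

That is the argument for the first half of Theorem 1. For the second half, specify the first $r$ variables instead of the first one. This produces $r$ arrows, each of which can be inserted or removed without detection.

[3] See his Lemma 8. The configuration printed there has $k-2$ mediators where $k-1$ are needed. The discrepancy does not affect his theorems.

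[4] The freedom to choose the edges at designated sources and sinks is a classical device for enumerating DAGs. See Robinson ([1973]) and Gessel ([1996]).

## 4 How Often, and How Much, Information Is Lost

Carrying out the count gives a bound for each $n$, from which Theorem 1 follows at once.

**Theorem 2:**
Let $k\ge2$ and $1\le r<n$. Among DAGs on $n$ variables, the proportion whose $k$-equivalence class contains fewer than $2^r$ Markov equivalence classes is at most

$$n^{k+r}\,(3/4)^{n-r-1}.$$

Mayo-Wilson's first open question was how quickly the limits in Theorem 1 are approached. If convergence were very slow, the theorem might have no bearing on systems of realistic size. Taking $r=1$ shows that convergence is exponential:

$$1-p_k(n)\le n^{k+1}(3/4)^{n-2}.$$

For example, if studies measure five variables at a time, more than 99% of the graphs on 120 variables are underdetermined. Taking $r$ larger shows that, for fixed $k$ and all sufficiently large $n$,

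$$E_k(n)\ge 2^{\,n/(5\ln n)}.$$

Sparse graphs behave differently, as Mayo-Wilson also showed.

**Theorem 3 (Mayo-Wilson [2014], Theorem 8):**
A DAG with fewer than $2k-2$ edges is not $k$-underdetermined.

His proof passes through four lemmas and uses inducing paths and Markov blankets. Appendix B replaces them with one observation: two non-adjacent variables can be separated by a set whose size is at most half the number of edges. This part is independent of the proof of Theorem 1.

## 5 Conclusion

The prevalence of piecemeal underdetermination has an elementary explanation. Early causes typically reach a final effect by many routes, and a small study cannot close them all.

Two questions remain. First, I have not tried to optimize Theorem 2. It uses only arrows into a single variable, and it does not determine the true growth of $E_k(n)$. Second, like the original theorem, it gives equal weight to all DAGs. Scientists often have reason to favour sparse graphs, and the size of study that they need, when their graphs have too many edges for Theorem 3 to apply, calls for a separate analysis.

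## Appendix A

### A1. Graphs and *d*-Separation

Let $V$ be a set of $n$ vertices, and let $\mathrm{DAG}_V$ be the set of DAGs on $V$. A *sink* is a vertex with no outgoing edge. Every vertex counts as its own descendant. Every DAG has a *topological order*, that is, a listing of its vertices in which all edges point forwards. The *skeleton* of a DAG is the undirected graph with the same adjacencies.

A *path* is a sequence of distinct vertices in which consecutive vertices are adjacent. An interior vertex of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise.

Let $x\ne y$ and $S\subseteq V\setminus\{x,y\}$. A path between $x$ and $y$ is *active given $S$* if none of its non-colliders lies in $S$ and each of its colliders has a descendant in $S$. The set $S$ *d-separates* $x$ and $y$ if no path between them is active given $S$. In particular, no set *d*-separates adjacent vertices.

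### A2. Markov Equivalence and $k$-Equivalence

A DAG entails that $x$ and $y$ are independent given $S$ exactly when $S$ *d*-separates them (Geiger, Verma, and Pearl [1990]). So, as is customary, the equivalences of Section 2 can be defined graphically. Write $G\equiv H$ if $G$ and $H$ have the same *d*-separations. Write $G\equiv_k H$ if they have the same *d*-separations with $|S|\le k-2$.

Theorems 1 and 2 need nothing beyond these definitions. Theorem 3 also uses the following standard result, as does its original proof.

**Proposition 1 (Verma and Pearl [1990])**
$G\equiv H$ if and only if $G$ and $H$ have the same skeleton and the same unshielded colliders, that is, the same triples $u\to w\leftarrow v$ with $u$ and $v$ non-adjacent.

## Appendix B

### B1. Proofs of Theorems 1 and 2

Fix $k\ge2$ and $1\le r<n$. Call a DAG *good* if it has distinct vertices $u_1,\dots,u_r,v$ such that $v$ is a sink and, for each $i$, at least $k-1$ of the remaining $n-r-1$ vertices are mediators from $u_i$ to $v$.

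**Lemma 1**
Let $v$ be a sink of $G$, and let $u$ be a vertex not adjacent to $v$, with at least $k-1$ mediators from $u$ to $v$. Adding the edge $u\to v$ yields a DAG $H$ with $H\equiv_k G$.

**Lemma 2**
The proportion of DAGs on $V$ that are not good is at most $n^{k+r}(3/4)^{n-r-1}$.

I derive the theorems first and then prove both lemmas.

**Proof of Theorem 2**
Let $G$ be good. For $I\subseteq\{1,\dots,r\}$, let $G_I$ agree with $G$ except that it contains $u_i\to v$ exactly when $i\in I$. In all these graphs, $v$ is a sink and the specified mediators are intact. By Lemma 1, applied one edge at a time, all are $k$-equivalent to $G_\emptyset$. One of them is $G$.

No two are Markov equivalent. If $i\in J\setminus I$, then $u_i$ and $v$ are adjacent in $G_J$. In $G_I$, they are *d*-separated by the parents of $v$, since every path from $u_i$ to the sink $v$ has one of those parents as a non-collider. So the $k$-equivalence class of every good graph contains at least $2^r$ Markov classes, and Lemma 2 gives the bound. ∎

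**Proof of Theorem 1**
Decreasing $k$ only enlarges the $k$-equivalence classes, so assume $k\ge2$. For fixed $k$ and $r$, the bound in Theorem 2 tends to zero. Taking $r=1$ gives $p_k(n)\to1$. For arbitrary $r$, it gives $\liminf_n E_k(n)\ge2^r-1$, and hence $E_k(n)\to\infty$. ∎

**Proof of Lemma 1**
Since $v$ is already a descendant of $u$, the new edge creates no cycle and changes no vertex's descendants. A path avoiding that edge is thus active in $G$ exactly when it is active in $H$.

It remains to consider a path $\pi$ in $H$ that uses $u\to v$ and is active given $S$, where $|S|\le k-2$. Read $\pi$ in the direction in which $u$ precedes $v$, and choose a mediator $w\notin S$.

(a) If $w$ is not on $\pi$, replace $u\to v$ by $u\to w\to v$.

(b) If $w$ precedes $u$, replace the segment from $w$ to $v$ by $w\to v$.

(c) If $w$ follows $v$, replace the segment from $u$ to $w$ by $u\to w$.

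The result is a path in $G$ with the same endpoints. Any replacement edge at $u$ still points out of $u$, and any at $v$ still points into $v$. So only $w$ needs checking, and only if it is interior. In (a) and (b), it is a non-collider outside $S$. In (c), the sink $v$ was interior to $\pi$, hence a collider, and hence in $S$. Then $w$ lies outside $S$ and has a descendant in $S$, so it meets the requirement whether or not it is a collider. The new path is therefore active given $S$. ∎

**Proof of Lemma 2**
Fix a sequence $\sigma=(u_1,\dots,u_r,v)$ of distinct vertices, and let $W$ consist of the other $m=n-r-1$ vertices. Let $D_\sigma$ be the set of DAGs having a topological order that begins with $u_1,\dots,u_r$ and ends with $v$. A member of $D_\sigma$ is specified, uniquely, by an arbitrary DAG on $W$ together with an arbitrary subset of the edges

$$u_i\to u_j\ \ (i<j),\qquad u_i\to v,\qquad u_i\to w,\qquad w\to v\qquad(w\in W).$$

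In a uniformly random member of $D_\sigma$, these edges are therefore present independently, each with probability $1/2$.

For a given $i$, each $w\in W$ is then a mediator from $u_i$ to $v$ independently with probability $1/4$. So any particular subset of $W$ has probability at most $(3/4)^m$ of being the set of mediators in $W$. There are at most $(m+1)^{k-2}\le n^{k-2}$ subsets with fewer than $k-1$ elements. Summing over these subsets and over $i$, the number of graphs in $D_\sigma$ that are not good is at most

$$r\,n^{k-2}(3/4)^m\,|D_\sigma|\ \le\ n^{k-1}(3/4)^m\,|\mathrm{DAG}_V|.$$

Every DAG belongs to some $D_\sigma$, and there are at most $n^{r+1}$ sequences $\sigma$. Summing over them proves the lemma. ∎

For the growth rate stated in Section 4, fix $k\ge2$ and take $r=\lfloor n/(4\ln n)\rfloor-k$. The bound in Theorem 2 is then at most $e^{n/4}(3/4)^{n-o(n)}$, which tends to zero because $\ln(4/3)>1/4$. Hence $E_k(n)\ge(2^r-1)/2\ge2^{\,n/(5\ln n)}$ for all sufficiently large $n$.

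### B2. Proof of Theorem 3

**Lemma 3**
In a DAG with $e$ edges, any two non-adjacent vertices are *d*-separated by a set of at most $e/2$ vertices.

**Proof**
By acyclicity, the two vertices can be named $u$ and $v$ so that $u$ is not a descendant of $v$. Delete $v$ from the skeleton, and let $C$ be the connected component containing $u$. Let $S$ be the set of parents of $v$ that lie in $C$. Since $C$ is connected and contains $S$ and the further vertex $u$, it has at least $|S|$ edges. Another $|S|$ edges run from $S$ to $v$. Thus $2|S|\le e$.

Consider any path from $v$ to $u$. All its vertices other than $v$ lie in $C$. If its first edge points into $v$, then its second vertex is a non-collider in $S$. Otherwise, since $u$ is not a descendant of $v$, the path contains a collider, and the first collider is a descendant of $v$. By acyclicity, that collider has no descendant in $S$. In neither case is the path active. ∎

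**Proof of Theorem 3**
Suppose $G$ has at most $2k-3$ edges and $H\equiv_kG$. By Lemma 3, each non-adjacent pair in $G$ is *d*-separated by a set of size at most $k-2$. The same set *d*-separates the pair in $H$, so the pair is non-adjacent there too. Hence $H$ also has at most $2k-3$ edges, and exchanging the roles of the graphs shows that their skeletons coincide.

Now let $u,w,v$ be a path in this skeleton, with $u$ and $v$ non-adjacent. As above, some set $S$ *d*-separates $u$ and $v$ in both graphs, so the path is active given $S$ in neither. If $w\in S$, this forces $w$ to be a non-collider in both graphs. If $w\notin S$, it forces $w$ to be a collider in both. The graphs thus have the same unshielded colliders, and $G\equiv H$ by Proposition 1. ∎
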